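# The Optimal Detectability of Shuffle-Robust Watermarks for Tabular Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark for a table must survive the reordering of its rows, because reordering costs an attacker nothing. When noise is added as well, the verifier can no longer tell which part of the key belongs to which row. We determine the optimal trade-off between fidelity, detectability and robustness under this attack. Consider $N$ independent rows with $p$ columns, drawn from any distribution with a fourth-moment bound. At any fixed power, the smallest distribution-free false positive rate is $\exp\{-N\Psi(N)+o(Np)\}$ as $N,p\to\infty$, where
$$\Psi(N)=\sup\ \mathbb E\big[\imath(U;Y)-\max\{\imath(U;X),\log N\}\big]_+$$
is an optimization over a single row. The same exponent gives the number of users who can be told apart. The limit is attained by editing rows separately and detecting with a maximum-weight matching. For Gaussian tables we evaluate $\Psi$ from the spectrum of the covariance. With standard Gaussian entries, distortion $D$ and noise variance $\sigma^2$, shuffling is free exactly when $p^{-1}\log N\le\frac12\log(1+D/(D+\sigma^2)^2)$. The converse rests on a structure theorem: every Gaussian-smoothed distribution on $\mathbb R^p$ is a nearly disjoint mixture of components that have approximate descriptions of length polynomial in $p$.

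**Keywords:** Watermarking, Tabular Data, Robustness, Dirty Paper Coding, Shuffling Channel

## 1 Introduction

A post-editing watermark changes a table slightly so that the holder of a secret key can recognize it later. Zhao et al. (2025) ask that such a watermark preserve fidelity, be detectable, apply to mixed feature types, and withstand post-processing. Their scheme, Tab-Drw, aligns the Fourier coefficients of each row with pseudorandom bits. They leave open whether some editing strategy is provably optimal, and in what sense.

Their design also shows why classical watermarking theory does not answer this question. If row numbers survived, each row could use its own independent part of the key. A shuffle destroys the row numbers, and noise destroys any exact hash of a row. Tab-Drw therefore recovers the bits of a row from a coarse, noise-resistant function of the data, namely the binned rank of a sum of its entries. Many rows then share their bits, and such rows do not give independent evidence. A finer address separates more rows but is harder to read through noise.

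This paper resolves that tension exactly to first order. We optimize over all keys, all embedders and all detectors, including embedders that use ranks or any other function of the whole table.

### 1.1 Existing Work

**Tabular watermarks.** Recent schemes include those of Zhao et al. (2025), Xia et al. (2026), Che et al. (2026) and Cui and Bi (2026). Their guarantees concern particular constructions. He et al. (2026) prove matching bounds for watermarking a finite-alphabet process under a worst-case false alarm constraint. We use the same kind of constraint, but their limits concern a verifier who sees the marked sequence unaltered.

**Ordered hosts.** Without shuffling, the limits are those of Gel'fand and Pinsker (1980) and Costa (1983). Cohen and Lapidoth (2002) and Moulin and O'Sullivan (2003) developed them for watermarking, and Tan (2014) gave a formula for general hosts and channels.

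**Shuffling without a host.** Shomorony and Heckel (2019) found the capacity of the binary noisy shuffling channel for a range of parameters, and Liu and Raviv (2026) settled the remaining range. There the sender chooses each string freely. It is optimal to write an index into each of the $N$ strings, at a cost of $\log N$ per string. Makur (2020) and Tang and Polyanskiy (2023) treat shuffled symbols from a fixed alphabet.

We know of no earlier matching bounds with a host, noise and shuffling together. The answer differs from both classical ones, because the host supplies part of its own index.

### 1.2 Our Contribution

1. **An exact limit.** Theorem 1 gives the optimal false positive exponent for any row distribution satisfying a moment bound. Columns may be dependent, discrete or continuous, and edits may be restricted to valid values. The limit is the same at every fixed power. Corollary 1 gives the corresponding number of users.

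2. **An optimal scheme.** The embedder treats each row separately. The detector matches rows to distinct codewords, so no part of the key is counted twice.

3. **A spectral formula and a sharp threshold.** Theorem 2 evaluates the limit for Gaussian rows with arbitrary covariance. Corollary 2 identifies the number of rows at which shuffling starts to cost something.

4. **A structure theorem.** Theorem 3 provides one small dictionary of densities that describes the output of a Gaussian channel for every input distribution.

### 1.3 Organization of the Paper

Section 2 defines the problem and the scheme. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2 Method

Logarithms are natural. We write $H$, $h$, $I$, $\mathrm{KL}$ and $\mathcal W_2$ for entropy, differential entropy, mutual information, relative entropy and Wasserstein-2 distance. Bold letters denote tables. The letter $Z$ denotes a standard Gaussian vector independent of the other inputs, and $\varphi_\sigma$ is the density of $\sigma Z$, with $\varphi=\varphi_1$. All spaces are standard Borel.

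### 2.1 Problem Setup

**Assumption 1 (Rows and admissible edits).** Fix $B,D,\sigma>0$. The rows $X_1,\dots,X_N$ are i.i.d. with law $P$ on $\mathbb R^p$, and $\mathbb E|X_1|^4\le Bp^2$. The admissible edits form a Borel set $\mathcal A$ of pairs $(x,w)$. It contains every pair $(x,x)$, and $|w-x|^2\le pD$ on $\mathcal A$.

The set $\mathcal A$ can require valid categories, enforce ranges, or protect some columns from any change.

**Definition 1 (Scheme and evidence).** A scheme consists of a key $K$ independent of $\mathbf X$, an embedder and a detector. The embedder maps $(\mathbf X,K)$, possibly at random, to a table $\mathbf W$ with $(X_i,W_i)\in\mathcal A$ for all $i$. The attacker releases the rows
$$Y_i=W_{\pi(i)}+\sigma Z_i,$$
where $\pi$ is an independent uniform permutation. The detector flags a table $\mathbf y$ with probability $\psi(K,\mathbf y)$. The scheme has *power* $\mathbb E\psi(K,\mathbf Y)$. It has *level* $\alpha$ if
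$$\mathbb E\,\psi(K,\mathbf y)\le\alpha\qquad\text{for every }\mathbf y\in\mathbb R^{N\times p}.$$
The optimal evidence $\mathsf{Ev}_\beta$ is the supremum of $\log(1/\alpha)$ over schemes with power at least $1-\beta$.

The level constraint protects anyone who produces a table without using the key, whatever its distribution.

**Definition 2 (Test channel).** A test channel is a joint law of $(X,U,W)$ with $X\sim P$, $(X,W)\in\mathcal A$ and $I(U;X)<\infty$. Put $Y=W+\sigma Z$, $f_u(y)=\mathbb E[\varphi_\sigma(y-W)\mid U=u]$ and $f(y)=\mathbb Ef_U(y)$. The information densities are
$$\imath_X(u;x)=\log\frac{dP_{UX}}{d(P_U\otimes P)}(u,x),\qquad \imath_Y(u;y)=\log\frac{f_u(y)}{f(y)}.$$
Written without arguments, they are evaluated at $(U,X)$ and $(U,Y)$. The *value* of the test channel is $\mathbb E[\imath_Y-\max\{\imath_X,\log N\}]_+$, and $\Psi(N)$ is the supremum of the values.

### 2.2 Watermark Embedding

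Fix a test channel and a constant $A\ge1$, and let $N\ge2$. Define
$$\ell(u,x)=\lceil\max\{\imath_X(u;x),\log N\}\rceil,\qquad \mathcal L=\mathbb Z\cap[\log N,Ap].$$
For $r\in\mathcal L$ put $m_r=\lceil p^2e^r\rceil$ and $M_r=p^2m_r$. The key consists of independent codewords $u_{r,j}\sim P_U$, for $r\in\mathcal L$ and $1\le j\le M_r$.

**Algorithm 1 (Embedding one row $x$, with fresh private randomness).**

1. Draw $r$ from the law of $\ell(U,X)$ given $X=x$. If $r\notin\mathcal L$, return $x$.
2. Draw $m_r$ distinct indices from $\{1,\dots,M_r\}$, uniformly and in random order.
3. Examine their codewords in turn. Accept $u$ with probability $e^{\imath_X(u;x)-r}\mathbb 1\{\ell(u,x)=r\}$, and stop at the first acceptance.
4. If $u$ was accepted, return a sample from the law of $W$ given $(X,U)=(x,u)$. Otherwise return $x$.

The index of the accepted codeword serves as the address of the row. About $e^{\imath_X}$ codewords are needed to find one that fits the row, and about $N$ are needed to keep addresses distinct. One codebook meets both needs, so the cost is the maximum of $\imath_X$ and $\log N$ rather than their sum.

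### 2.3 Watermark Detection

Given a table $\mathbf y$ with $n$ rows, join row $i$ to the index $(r,j)$ by an edge of weight
$$\imath_Y(u_{r,j};y_i)-\log(|\mathcal L|M_r).$$
Let $T(\mathbf y)$ be the largest weight of a matching, where rows may stay unmatched. Flag the table if
$$T(\mathbf y)\ge\log(1/\alpha)+n\log2.$$

**Proposition 1 (Validity).** *This detector is invariant under row permutations. It flags any fixed table with probability at most $\alpha$.*

## 3 Analysis on Distortion and Robustness

### 3.1 Optimal Detectability

**Theorem 1 (Optimal evidence).** *For every $\beta\in(0,1)$ and $\varepsilon>0$ there is $n_0=n_0(B,D,\sigma,\beta,\varepsilon)$ such that, under Assumption 1 and for $\min\{N,p\}\ge n_0$,*
$$\big|\mathsf{Ev}_\beta-N\Psi(N)\big|\le\varepsilon Np .$$
*The lower bound is attained by the scheme of Section 2.*

No relation between $N$ and $p$ is required. In particular, an embedder gains nothing to first order by looking at other rows.

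**Corollary 1 (Number of users).** *Suppose the embedder is also given an independent, uniformly distributed user index in $\{1,\dots,M\}$. Let $M^*_\beta$ be the largest $M$ for which this index can be recovered from $(K,\mathbf Y)$ with probability at least $1-\beta$. Then $\log M^*_\beta=N\Psi(N)+o(Np)$ as $N,p\to\infty$.*

### 3.2 Gaussian Tables

**Assumption 2 (Gaussian rows).** $P=\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1,\dots,\lambda_p\in(0,\lambda_{\max}]$ and $\lambda_{\max}$ is fixed. Every edit with $|w-x|^2\le pD$ is admissible.

**Theorem 2 (Spectral formula).** *Under Assumption 2, uniformly in $N$ and $\Sigma$,*
$$\Psi(N)=\sup\bigg[\sum_{j=1}^p\frac12\log\Big(1+\frac{a_j^2}{b_j^2+\sigma^2}\Big)-\max\bigg\{\sum_{j=1}^p\frac12\log\Big(1+\frac{c_j^2}{d_j^2}\Big),\ \log N\bigg\}\bigg]_++o(p).\tag{1}$$
*The supremum is over real parameters with $d_j\ne0$, $c_j^2+d_j^2=\lambda_j$ and $\sum_j[(a_j-c_j)^2+(b_j-d_j)^2]\le pD$. The formula remains true if equal eigenvalues are required to have equal parameters.*

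In the eigenbasis, the corresponding test channel is $X_j=c_jU_j+d_jU_j'$ and $W_j=a_jU_j+b_jU_j'$, with $U,U'$ independent standard Gaussian vectors.

**Corollary 2 (When shuffling is free).** *Let $\Sigma=\mathbb I_p$, and let $N,p\to\infty$ with $p^{-1}\log N\to\rho$. Then $\mathsf{Ev}_\beta/(Np)$ converges to*
$$\mathsf C(\rho)=\max_{\substack{c^2+d^2=1\\(a-c)^2+(b-d)^2\le D}}\Big[\frac12\log\Big(1+\frac{a^2}{b^2+\sigma^2}\Big)-\max\Big\{\log\frac1{|d|},\rho\Big\}\Big]_+ .$$
*Moreover, $\mathsf C(\rho)$ equals Costa's unshuffled rate $\frac12\log(1+D/\sigma^2)$ if and only if*
$$\rho\le\rho_*:=\frac12\log\Big(1+\frac{D}{(D+\sigma^2)^2}\Big).$$

**Remark 1 (Numerical illustration).** Take $D=0.01$ and $\sigma^2=0.25$. Costa's rate is $0.0196$ nats per cell, so paying $\log N$ per row for an explicit index leaves nothing once $\rho$ exceeds $0.0196$. In fact the full rate survives until $\rho_*\approx0.069$.

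In the other direction, one could ignore the host and keep only the power of the marked rows. This gives the shuffling-channel expression $[\frac12\log(1+(1+\sqrt D)^2/\sigma^2)-\rho]_+$, which is an upper bound on $\mathsf C(\rho)$. It would permit the full rate until $\rho\approx0.863$. Thus neither classical calculation locates the threshold.

### 3.3 The Structure Behind the Converse

A feature of the key that affects many rows can be described once, at negligible cost per row, so it contributes almost no evidence per row. To use this observation against arbitrary schemes, we must split any distribution of noisy rows into pieces that are both recognizable and cheap to describe.

**Theorem 3 (A universal dictionary).** *For every $\sigma,\varepsilon>0$ there is $C_0$ with the following property. For each $p\ge C_0$ there are a set $\mathcal G$ of positive, bounded probability densities on $\mathbb R^p$ with $\log|\mathcal G|\le p^{C_0}$, and a finite family of Borel maps $\mathbb R^p\to\mathcal G$. For every random vector $W$ with a finite fourth moment, one of these maps sends $W$ to a random density $G$ such that, with $Y=W+\sigma Z$,*
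$$H(G)+\mathbb E[-\log G(Y)]\le h(Y)+\varepsilon\big(p+\mathbb E|W|^4/p\big).$$

**Remark 2 (Interpretation).** The left side minus $h(Y)$ equals $H(G\mid Y)+\mathbb E\,\mathrm{KL}(P_{Y|G}\|G)$. So the label $G$ can almost be read from the noisy row, and the law of the noisy row given its label is almost $G$. The number of labels in use may be exponential in $p$, but each has a description of polynomial length.

**Remark 3 (Related work).** Decompositions of high-dimensional measures into well-behaved pieces go back to Austin (2018) and Eldan (2018); see also Eldan, Lehec and Shenfeld (2020). Covering the possible output laws by a finite family is central to the converses of Tang and Polyanskiy (2023) and Liu and Raviv (2026). Our dictionary covers the pieces instead of the whole law. The proof borrows two further ideas: Langevin dynamics reaches small Fisher information without convexity (Balasubramanian et al., 2022), and smoothed entropies are Wasserstein continuous (Polyanskiy and Wu, 2016).

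## 4 Discussion

Theorem 1 answers the optimality question of Zhao et al. (2025) for shuffling combined with Gaussian noise. It supports their principle that a row should determine its own part of the key. It also shows how fine that addressing must be: the optimal scheme gives nearly every marked row a different codeword.

The result has limits. It is asymptotic in both dimensions, and our $n_0$ is very large. The embedder knows $P$. The attack does not include categorical replacement or adaptive edits. The converse concerns distribution-free false positive rates, so it does not constrain a test calibrated against one known null distribution. Finally, the key contains $e^{O(p)}$ codewords. This is polynomial in $N$ when $\log N$ is proportional to $p$, but a practical scheme would need structured codebooks.

## A Theoretical Analysis and Proofs

Throughout, $C$ denotes a constant depending only on $B,D,\sigma$. Write $\mathrm{FI}(\nu\|\mu)=\mathbb E_\nu|\nabla\log(d\nu/d\mu)|^2$. Besides textbook facts about entropy (El Gamal and Kim, 2011), we use the following published results.

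- **Gaussian inequalities** (Bakry et al., 2014). For $\gamma=\mathcal N(w,\mathbb I)$, the Talagrand and log-Sobolev inequalities give $\mathcal W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)\le\mathrm{FI}(\nu\|\gamma)$. The Poincaré inequality gives $\operatorname{Var}_\gamma F\le\mathbb E_\gamma|\nabla F|^2$.
- **Entropy dissipation** (Bakry et al., 2014). Let $g$ be a smooth positive density with $\nabla\log g$ Lipschitz. If $\nu_t$ is the law at time $t$ of the Langevin diffusion for $g$, then $\int_1^\infty\mathrm{FI}(\nu_t\|g)\,dt\le\mathrm{KL}(\nu_1\|g)$.
- **Marton's coupling** (Marton, 1986). Any law $\nu$ on $N$-tuples can be coupled with $P^{\otimes N}$ so that the expected number of differing coordinates is at most $(N\,\mathrm{KL}(\nu\|P^{\otimes N})/2)^{1/2}$.
- **Functional representation** (Li and El Gamal, 2018). Any pair $(S,G)$ can be realized with $G$ a function of $(S,\Omega)$, where $\Omega$ is independent of $S$ and, in bits, $H(G\mid\Omega)\le I(S;G)+\log_2(I(S;G)+1)+4$.

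We also use an elementary fact:
$$\mathbb Ee^S\le1\quad\Longrightarrow\quad\mathbb ES_+\le1\ \text{ and }\ \mathbb ES_+^2\le2.\tag{2}$$
Since $f_u\le\varphi_\sigma(0)$, we have $\imath_Y\le|Y|^2/(2\sigma^2)+\log(\varphi_\sigma(Y)/f(Y))$. By (2) and Assumption 1, every test channel therefore satisfies
$$\mathbb E(\imath_Y)_+^2\le Cp^2.\tag{3}$$

### A.1 Proof of Proposition 1

Permutation invariance is clear. For every $y$ we have $\mathbb Ee^{\imath_Y(u_{r,j};y)}=1$, and the codewords in a matching are independent. Bounding the maximum over matchings by a sum gives
$$\mathbb Ee^{T(\mathbf y)}\le\prod_{i=1}^n\Big(1+\sum_{r,j}\frac1{|\mathcal L|M_r}\Big)\le2^n.$$
Markov's inequality finishes the proof. ∎

### A.2 Proof of Theorem 1: Lower Bound

Choose a test channel with value at least $\Psi(N)-1$. By permutation invariance we may ignore the shuffle. If row $i$ accepts a codeword $u$ from codebook $r$, put
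$$S_i=[\min\{\imath_Y(u;Y_i),Ap\}-r]_+ .$$
Otherwise put $S_i=0$. Thus $0\le S_i\le Ap$.

**Mean.** Let $q_r(x)=\Pr(\ell(U,X)=r\mid X=x)$. Averaged over the key, the examined codewords are i.i.d. with law $P_U$. Each is accepted with probability $e^{-r}q_r(x)$, and an accepted codeword has the law of $U$ given $X=x$ and $\ell=r$. The probability that $r\in\mathcal L$ but nothing is accepted is at most
$$\sum_{r\in\mathcal L}q_r(x)e^{-p^2q_r(x)}\le|\mathcal L|/p^2\le A/p .$$
Since $[\min\{\imath_Y,Ap\}-\ell]_+$ vanishes when $\ell\notin\mathcal L$, this and (3) give
$$\mathbb ES_i\ge\mathbb E[\min\{\imath_Y,Ap\}-\ell]_+-A^2\ge\Psi(N)-2-Cp/A-A^2.$$

**Collisions.** Condition on the key. The probability that a given row draws the index $(r,j)$, and that its codeword would pass the acceptance test, is at most
$$\frac{m_r}{M_r}\,e^{-r}\int e^{\imath_X(u_{r,j};x)}P(dx)=\frac{e^{-r}}{p^2}\le\frac1{Np^2}.\tag{4}$$
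Rows are independent given the key. So a row shares its accepted index with another row with probability at most $p^{-2}$. The total score of all such rows has expectation at most $NA/p$.

**Variance.** By (4), resampling the single codeword $u_{r,j}$ changes $\mathbb E[S_1\mid K]$ by at most $2Ae^{-r}/p$. Since $M_r\le2p^4e^r$, the Efron–Stein inequality gives
$$\operatorname{Var}\mathbb E[S_1\mid K]\le\frac12\sum_{r\in\mathcal L}M_r\Big(\frac{2Ae^{-r}}p\Big)^2\le\frac{8A^2p^2}N .$$
Hence $\operatorname{Var}(N^{-1}\sum_iS_i)\le9A^2p^2/N$.

Match every non-colliding row that has $S_i>0$ to its accepted index. Its edge has weight at least $S_i-\log(2Ap^5)$. Choose $A$ with $C/A\le\varepsilon/4$. By the inequalities of Chebyshev and Markov,
$$T(\mathbf Y)-N\log2\ge N(\Psi(N)-\varepsilon p)$$
with probability tending to one as $\min\{N,p\}\to\infty$, uniformly in $P$ and $\mathcal A$. Proposition 1 completes the proof. ∎

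### A.3 Proof of Theorem 3

The first lemma replaces an almost Gaussian channel by a Gaussian one.

**Lemma 1 (Stability).** *Let $V$ be any random variable, and let $W',W,\tilde Y$ be square-integrable random vectors in $\mathbb R^d$. Suppose*
$$\kappa=\mathbb E\,\mathrm{KL}\big(P_{\tilde Y|V,W'}\,\|\,\mathcal N(W',\mathbb I)\big)<\infty,$$
*and put $\Delta=4\kappa+2\mathbb E|W-W'|^2$. Then $\mathbb E\,\mathcal W_2^2(P_{\tilde Y|V},P_{W+Z|V})\le\Delta$, and for every $\tau>0$,*
$$I(V;\tilde Y)\le I(V;W+\sqrt{1+\tau}\,Z)+\tau d+\kappa+\frac\Delta{2\tau}.$$

*Proof.* The first claim follows from Talagrand's inequality, applied given $(V,W')$, and the triangle inequality.

Put $Y^*=\tilde Y+\sqrt{2\tau}Z$. Since $h(\tilde Y)\le h(Y^*)$ and $Z$ is independent of $(V,W',\tilde Y)$,
$$\begin{aligned}I(V;\tilde Y)-I(V;Y^*)&\le h(Y^*\mid V)-h(\tilde Y\mid V)=I(Z;Y^*\mid V)\\&\le I(Z;Y^*\mid V,W')=h(Y^*\mid V,W')-h(\tilde Y\mid V,W')\\&\le\mathbb E[-\log\varphi(Y^*-W')]-\mathbb E[-\log\varphi(\tilde Y-W')]+\kappa=\tau d+\kappa.\end{aligned}$$

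By the first claim, there is $Y_0$ such that $(V,Y_0)$ has the law of $(V,W+Z)$ and $\mathbb E|\tilde Y-Y_0|^2\le\Delta$. With fresh Gaussians $Z_1,Z_2$, we can realize $Y^*$ as the sum of $Y_0+\sqrt\tau Z_1$ and $E=\tilde Y-Y_0+\sqrt\tau Z_2$. Therefore
$$I(V;Y^*)\le I(V;Y_0+\sqrt\tau Z_1)+h(E)-h(\sqrt\tau Z_2).$$
The Gaussian maximum entropy bound gives $h(E)-h(\sqrt\tau Z_2)\le\Delta/(2\tau)$. ∎

The score of a Gaussian mixture can have a Lipschitz constant of order $p$. The next lemma reduces it to a constant by changing the channel slightly, while keeping the input law exactly.

**Lemma 2 (A channel with a Lipschitz score).** *Let $\mu$ be finitely supported in $\{|w|\le R\}\subset\mathbb R^p$, and let $\lambda\in(0,1)$. There is a pair $(W,\tilde Y)$ with $W\sim\mu$ and smooth positive conditional densities $k(y\mid w)$ such that:*

1. *The density $\tilde f$ of $\tilde Y$ satisfies $\nabla\log\tilde f(y)=m(y)-y$ with $|m|\le R$, and $\nabla\log\tilde f$ is $1/\lambda$-Lipschitz.*
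2. *$\mathbb E|\tilde Y-W|^2\le(\sqrt p+2R\sqrt\lambda)^2$.*
3. *$\mathbb E|\nabla_y\log k(\tilde Y\mid W)+\tilde Y-W|^2\le2(\mathbb E|\tilde Y-W|^2-p)$.*

*Proof.* For weights $a=(a_w)$ on the support of $\mu$, define
$$\Phi_a(\theta)=\log\sum_we^{a_w+\langle\theta,w\rangle-|w|^2/2},\qquad\Phi_a^\lambda(y)=\min_\theta\Big\{\Phi_a(\theta)+\frac{|y-\theta|^2}{2\lambda}\Big\}.$$
The function $\Phi_a$ is convex and $R$-Lipschitz, so $0\le\Phi_a-\Phi_a^\lambda\le\lambda R^2/2$. The minimizer $\theta(y)$ is smooth in $(a,y)$ and satisfies
$$\theta=y-\lambda m,\qquad m(y):=\nabla\Phi_a(\theta(y))=\nabla\Phi_a^\lambda(y),\qquad\nabla\theta=(\mathbb I+\lambda\nabla^2\Phi_a(\theta))^{-1}.$$
Thus $0\preceq\nabla\theta\preceq\mathbb I$ and $0\preceq\nabla m\preceq\mathbb I/\lambda$.

Let $\mathcal Z(a)=\int\varphi\,e^{\Phi_a^\lambda}$. Since $\int\varphi\,e^{\Phi_a}=\sum_we^{a_w}$,
$$\sum_w\mu(w)a_w-\log\mathcal Z(a)\le\sum_w\mu(w)(a_w-\max a)+\lambda R^2/2 .$$
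The left side is continuous and is unchanged when a constant is added to all weights. By this bound it attains its maximum. Fix a maximizer with $\mathcal Z(a)=1$. Give $\tilde Y$ the density $\tilde f=\varphi\,e^{\Phi_a^\lambda}$, and give $W$ the conditional law
$$\pi_y(w)=\exp\{a_w+\langle\theta(y),w\rangle-|w|^2/2-\Phi_a(\theta(y))\}.$$
We have $\partial\Phi_a^\lambda(y)/\partial a_w=\pi_y(w)$. So the first-order condition reads $\int\tilde f(y)\pi_y(w)\,dy=\mu(w)$, which says that $W\sim\mu$. Also $m(\tilde Y)=\mathbb E[W\mid\tilde Y]$. Item 1 follows from the bounds on $m$ and $\nabla m$.

Multiplying $\tilde f(y)$ by $\pi_y(w)$ and normalizing in $y$ gives
$$k(y\mid w)=c_w^{-1}\varphi(y-w)\,e^{\lambda|w-m(y)|^2/2},\qquad c_w\ge1.$$
Hence $k(y\mid w)\le e^{2\lambda R^2}\varphi(y-w)$. Talagrand's inequality puts $k(\cdot\mid w)$ within $\mathcal W_2$-distance $2R\sqrt\lambda$ of $\mathcal N(w,\mathbb I)$, which proves item 2.

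Finally, $\nabla_y\log k(y\mid w)=(m-y)+\nabla\theta\,(w-m)$. Because $m$ is the conditional mean and $\|\nabla\theta\|\le1$,
$$\mathbb E|\nabla_y\log k|^2\le\mathbb E|m-\tilde Y|^2+\mathbb E|W-m|^2=\mathbb E|\tilde Y-W|^2 .$$
Integration by parts gives $\mathbb E\langle\nabla_y\log k,\tilde Y-W\rangle=-p$. Expanding the square proves item 3. ∎

*Proof of Theorem 3.* Fix a small $\tau\in(0,1)$ and rescale so that $\sigma^2=1+\tau$. This leaves $\mathbb E[-\log G(Y)]-h(Y)$ unchanged, and multiplies $\mathbb E|W|^4$ by at most $4/\sigma^4$ in the original units. Put $Q=p+\mathbb E|W|^4/p$. The parameters $\lambda,t_{\max},n,d$ chosen below depend only on $\tau$.

**Step 1: Quantize and regularize.** Let $R=\sqrt p/\tau$. Fix a $\tau\sqrt p$-net of the ball of radius $R$ that lies in the ball, contains $0$ and has $e^{O_\tau(p)}$ points. Let $\hat W$ be a net point nearest to $W$ if $|W|\le R$, and let $\hat W=0$ otherwise. Then
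$$\mathbb E|W-\hat W|^2\le\tau^2p+\mathbb E|W|^4/R^2=\tau^2Q .$$
Apply Lemma 2 to the law of $\hat W$ with $\lambda=\tau^6/400$. The right side of item 3 is then at most $\tau^2p$, and $\mathbb E|\tilde Y|^2\le(R+2\sqrt p)^2$.

**Step 2: Decompose by running a diffusion.** Let $\omega$ be a Brownian motion, and consider the stationary diffusion
$$d\Xi_s=\nabla\log\tilde f(\Xi_s)\,ds+\sqrt2\,d\omega_s,\qquad\Xi_0\sim\tilde f .$$
Write $V=\Xi_0$, and let $\nu_{v,s}$ be the law of $\Xi_s$ given $V=v$.

The drift differs from the Ornstein–Uhlenbeck drift by at most $R$. By Girsanov's theorem,
$$\mathrm{KL}\big(\nu_{v,1}\,\|\,\mathcal N(e^{-1}v,(1-e^{-2})\mathbb I)\big)\le R^2/4 .$$
This Gaussian density is bounded by one, so $h(\Xi_1\mid V)\ge-R^2/4$. The second-moment bound gives $h(\Xi_1)\le O_\tau(p)$. Hence
$$\mathbb E\,\mathrm{KL}(\nu_{V,1}\|\tilde f)=I(V;\Xi_1)=O_\tau(p).$$
By entropy dissipation, there are $t_{\max}=t_{\max}(\tau)$ and $t\in[1,t_{\max}]$ with $\mathbb E\,\mathrm{FI}(\nu_{V,t}\|\tilde f)\le\tau^2p$.

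Identify $\tilde Y$ with $\Xi_t$, and join the variables into a Markov chain $V-\tilde Y-\hat W-W-Y$. Given $(V,\hat W)=(v,w)$, the density of $\tilde Y$ is proportional to $(\nu_{v,t}/\tilde f)(y)\,k(y\mid w)$. The log-Sobolev inequality and item 3 give
$$\kappa:=\mathbb E\,\mathrm{KL}\big(P_{\tilde Y|V,\hat W}\|\mathcal N(\hat W,\mathbb I)\big)\le\mathbb E\,\mathrm{FI}(\nu_{V,t}\|\tilde f)+\tau^2p\le2\tau^2p .$$
Lemma 1, with $W'=\hat W$ and $\Delta\le10\tau^2Q$, now yields
$$I(V;\hat W)\le I(V;\tilde Y)\le I(V;Y)+8\tau Q.\tag{5}$$

**Step 3: Describe each component by a polynomial.** Replace $\omega$ on $[0,t]$ by its piecewise linear interpolation with $n$ equal steps. The endpoint of the resulting equation, started at $v$, is a function $F_v(\zeta)$ of a standard Gaussian vector $\zeta\in\mathbb R^{np}$.

At each time, the interpolation error has second moment at most $pt/(4n)$. Changing $\zeta$ to $\zeta'$ moves the interpolated path by at most $\sqrt t\,|\zeta-\zeta'|$. Put $\Lambda=\sqrt{2t_{\max}}\,e^{t_{\max}/\lambda}$. Gronwall's inequality gives
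$$\mathbb E\big[|\Xi_t-F_v(\zeta)|^2\mid V=v\big]\le\frac{\Lambda^2p}{4n},\qquad\operatorname{Lip}(F_v)\le\Lambda .$$
The Jacobian of $F_v$ has rank at most $p$, so its squared Hilbert–Schmidt norm is at most $\Lambda^2p$. Truncating the Hermite expansion of $F_v$ at degree $d$ therefore causes a squared $L^2$ error of at most $\Lambda^2p/d$. Take $n=d=\lceil\Lambda^2/\tau^2\rceil$. For every $v$ we obtain a polynomial map $q_v$ of degree at most $d$ with
$$\mathcal W_2(P_{q_v(\zeta)},\nu_{v,t})\le2\tau\sqrt p .$$

Polynomial maps $\mathbb R^{np}\to\mathbb R^p$ of degree at most $d$ form a space of dimension at most $p(np+1)^d$. Let $\mathcal Q$ be a $\tau\sqrt p$-net of its Gaussian $L^2$ ball of radius $R+\sqrt p$. By the volume bound we may take $\log|\mathcal Q|\le p^{O_\tau(1)}$. Define
$$\mathcal G=\{\text{density of }q(\zeta)+\sqrt\tau Z:\ q\in\mathcal Q\}.$$
This set does not depend on the law of $W$.

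Let $\eta_v$ be the law of $\hat W+Z$ given $V=v$, and let $e_v=\mathcal W_2(\nu_{v,t},\eta_v)$. Lemma 1 gives $\mathbb Ee_V^2\le4\kappa\le8\tau^2p$. The root second moment of $\eta_v$ is at most $R+\sqrt p$. So scaling $q_v$ into the ball of that radius, if necessary, at most doubles the distance from its law to $\eta_v$.

Choose $q_v^*\in\mathcal Q$ whose law is nearest to $\eta_v$. That distance is at most $2e_v+5\tau\sqrt p$. With Step 1,
$$\mathbb E\,\mathcal W_2^2\big(P_{q_V^*(\zeta)|V},P_{W+Z|V}\big)\le(2\sqrt8+6)^2\tau^2Q\le144\tau^2Q .$$
Let $G\in\mathcal G$ correspond to $q_V^*$. By convexity of relative entropy, adding $\sqrt\tau Z$ to two random vectors makes their relative entropy at most $\mathcal W_2^2/(2\tau)$. Thus $\mathbb E[-\log G(Y)]\le h(Y\mid V)+72\tau Q$. Since $G$ is a function of $V$, inequality (5) gives
$$I(G;\hat W)+\mathbb E[-\log G(Y)]\le h(Y)+80\tau Q .$$

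**Step 4: Remove the randomness.** We have $I(G;\hat W)=O_\tau(p)$, and $G-\hat W-(W,Y)$ is a Markov chain. By functional representation, we can realize $G$ as a function of $(\hat W,\Omega)$, with $\Omega$ independent of $(W,Y)$ and
$$H(G\mid\Omega)\le I(G;\hat W)+O_\tau(\log p).$$
Fix a value of $\Omega$ at which $H(G)+\mathbb E[-\log G(Y)]$ is at most its average. Then $G$ is a function of $\hat W$, and there are finitely many such functions. Taking $\tau$ small and then $p$ large proves the theorem. ∎

### A.4 Proof of Theorem 1: Upper Bound

Fix $\varepsilon>0$, and let $\mathcal G$ be the dictionary from Theorem 3. We first show that, for one row, revealing the frequent labels leaves only the evidence counted by $\Psi$.

**Lemma 3 (One row).** *For every test channel and integer $M\ge0$, there is a function $J$ of $U$, taking at most $(|\mathcal G|+1)^M$ values, such that*
$$h(Y\mid J)-h(Y\mid U)-I(U;X)\le\Psi(M\vee1)+C\varepsilon p+4 .$$

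*Proof.* Apply Theorem 3 to the law of $W$ given $U=u$, choosing the best of the finitely many maps. This choice is measurable in $u$ and defines $G=G(U,W)$. Put $w_U(g)=\Pr(G=g\mid U)$ and $L=-\log w_U(G)$. Since $\mathbb E|W|^4\le Cp^2$,
$$h(Y\mid U)\ge\mathbb E[L-\log G(Y)]-C\varepsilon p.\tag{6}$$

Let $J=(\lfloor Mw_U(g)\rfloor)_{g\in\mathcal G}$. It specifies a multiset of at most $M$ elements of $\mathcal G$, which gives the claimed number of values. Define the sub-probability density
$$q_J=\frac f2+\frac1{2(M\vee1)}\sum_{g\in\mathcal G}\lfloor Mw_U(g)\rfloor\,g .$$
Let $E=\{Mw_U(G)<1\}$ be the event that the label is rare. Always $q_J\ge f/2$, and outside $E$ we have $q_J\ge e^{-L}G/4$. Combining $h(Y\mid J)\le\mathbb E[-\log q_J(Y)]$ with (6) gives
$$h(Y\mid J)-h(Y\mid U)\le\mathbb E\Big[\mathbb 1_E\Big(\log\frac{G(Y)}{f(Y)}-L\Big)\Big]+C\varepsilon p+\log4.\tag{7}$$

Now use $U'=(U,G)$ as the auxiliary variable of a new test channel, with information densities $\imath'_X$ and $\imath'_Y$. We have
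$$\imath'_X=\imath_X+\log\Pr(G\mid U,X)+L\le\imath_X+L .$$
On $E$ we also have $L\ge\log(M\vee1)$. Hence, on $E$,
$$\max\{\imath'_X,\log(M\vee1)\}\le L+(\imath_X)_+ .$$
Further, $\log(G(Y)/f(Y))=\imath'_Y+S$, where $S=\log(G(Y)/f_{U'}(Y))$ satisfies $\mathbb Ee^S\le1$. The expectation in (7) is therefore at most
$$\Psi(M\vee1)+\mathbb ES_++\mathbb E(\imath_X)_+ .$$
Applying (2) to $S$ and to $-\imath_X$ gives $\mathbb ES_+\le1$ and $\mathbb E(\imath_X)_+\le I(U;X)+1$. ∎

**Lemma 4 (Many rows).** *Suppose $\mathbf X\sim P^{\otimes N}$ is independent of $K$, and the pairs $(X_i,W_i)\in\mathcal A$ are exchangeable given $K$. Let $\mathbf Y=\mathbf W+\sigma\mathbf Z$. Then*
$$I(K;\mathbf Y)\le N\Psi(N)+o(Np),$$
*uniformly as $\min\{N,p\}\to\infty$.*

*Proof.* Let $h_0=h(\sigma Z_1)$. Any entropy of $Y_i$, conditioned on variables that do not involve $Z_i$, lies in $[h_0,h_0+Cp]$. In particular, deleting a row lowers $I(K;\mathbf Y)$ by at most $Cp$.

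Fix an integer $m\ge2$, and form $m^2$ disjoint blocks of $n=\lfloor N/m^2\rfloor$ rows. For $j+k\le m^2-1$, let $h_0+\eta(j,k)$ be the entropy of one noisy row given $K$, the noisy rows of $j$ other blocks, and the original rows of $k$ further blocks. Exchangeability makes this well defined, and $0\le\eta\le Cp$. Put
$$S(l)=\sum_{j+k=l}\eta(j,k),\qquad \delta(l)=\sum_{j+k=l}[\eta(j,k)-\eta(j+1,k)].$$
Then $\delta(l)=S(l)-S(l+1)+\eta(0,l+1)$. The sum of $\delta(l)$ over the $m$ values $m^2-m-1\le l\le m^2-2$ is at most $(m^2+m)Cp$. So one of these values has $\delta(l)\le(m+1)Cp$.

Keep only the first $l+1$ blocks. This deletes at most $N/m+m^2$ rows. Denote the retained blocks by $\mathbf X^b,\mathbf Y^b$, and the retained noisy table by $\mathbf Y'$. Put $U_b=(K,\mathbf Y^{<b},\mathbf X^{>b})$, and let $i_b$ be a row of block $b$.

Csiszár's sum identity and the independence of $K,\mathbf X^1,\mathbf X^2,\dots$ give
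$$\sum_bI(\mathbf X^{>b};\mathbf Y^b\mid K,\mathbf Y^{<b})=\sum_bI(\mathbf Y^{<b};\mathbf X^b\mid K,\mathbf X^{>b})=\sum_bI(U_b;\mathbf X^b).$$
The left side is at most $CNp$, so each $(X_{i_b},U_b,W_{i_b})$ is a test channel. It follows that
$$\begin{aligned}h(\mathbf Y'\mid K)&=\sum_b\big[h(\mathbf Y^b\mid U_b)+I(U_b;\mathbf X^b)\big]\\&\ge n\sum_b\big[h(Y_{i_b}\mid U_b)+I(U_b;X_{i_b})\big]-n\,\delta(l).\end{aligned}\tag{8}$$
For the inequality we used two bounds. First, $I(U_b;\mathbf X^b)\ge nI(U_b;X_{i_b})$, because the original rows are independent. Second, the chain rule and exchangeability give $h(\mathbf Y^b\mid U_b)\ge n(h_0+\eta(j+1,k))$ for $(j,k)=(b-1,\,l+1-b)$.

Apply Lemma 3 to each of these test channels with $M=\lfloor n/\log(|\mathcal G|+1)\rfloor$. It gives functions $J_b$ of $U_b$ with $H(J_b)\le n$. All rows of block $b$ have the same joint law with $J_b$, so
$$h(\mathbf Y')\le\sum_b\big[n+n\,h(Y_{i_b}\mid J_b)\big].\tag{9}$$
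Since $\log|\mathcal G|\le p^{C_0}$,
$$\Psi(M\vee1)\le\Psi(N)+\log\frac N{M\vee1}\le\Psi(N)+O_{\varepsilon,m}(\log p).$$
Subtract (8) from (9), use Lemma 3, and restore the deleted rows:
$$I(K;\mathbf Y)\le N\Psi(N)+C\varepsilon Np+\frac{CNp}m+Cm^2p+O_{\varepsilon,m}(N\log p).$$
As $\varepsilon$ and $1/m$ can be arbitrarily small, the lemma follows. ∎

*Proof of the upper bound.* We condition on successful detection, following the change of measure method of Tyagi and Watanabe (2020).

Take a scheme with level $\alpha$ and power at least $1-\beta$. Average its detector over row permutations. Then absorb the detector's random coin into the key, so that $\psi$ is symmetric and takes values in $\{0,1\}$. Relabel the rows of $(\mathbf X,\mathbf W)$ by a common uniform permutation. These steps preserve level and power. We may now take $\mathbf Y=\mathbf W+\sigma\mathbf Z$, with rows exchangeable given $K$.

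Let $(\tilde K,\tilde{\mathbf X},\tilde{\mathbf W},\tilde{\mathbf Y})$ have the law of $(K,\mathbf X,\mathbf W,\mathbf Y)$ conditioned on $\psi=1$. Its density with respect to the original law is at most $e^c$, where $c=-\log(1-\beta)$. The event $\{\psi=1\}$ has probability one under $P_{\tilde K\tilde{\mathbf Y}}$, and at most $e^c\alpha$ under $P_{\tilde K}\otimes P_{\tilde{\mathbf Y}}$. By data processing,
$$\log(1/\alpha)\le I(\tilde K;\tilde{\mathbf Y})+c.\tag{10}$$
The chain rule for relative entropy gives
$$\mathbb E\,\mathrm{KL}(P_{\tilde{\mathbf X}|\tilde K}\|P^{\otimes N})\le c,\qquad\mathbb E\,\mathrm{KL}\big(P_{\tilde{\mathbf Y}|\tilde K,\tilde{\mathbf W}}\|\mathcal N(\tilde{\mathbf W},\sigma^2\mathbb I)\big)\le c .$$

Apply Marton's coupling given $\tilde K$. It produces $\mathbf X^\circ\sim P^{\otimes N}$, independent of $\tilde K$, that differs from $\tilde{\mathbf X}$ in at most $\sqrt{cN/2}$ rows on average. Set $W_i^\circ=\tilde W_i$ where $X_i^\circ=\tilde X_i$, and $W_i^\circ=X_i^\circ$ elsewhere. All pairs $(X_i^\circ,W_i^\circ)$ are admissible. The rows of $\mathbf X^\circ$ and $\tilde{\mathbf W}$ have fourth moments at most $Ce^cp^2$, so Cauchy–Schwarz gives
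$$\mathbb E|\mathbf W^\circ-\tilde{\mathbf W}|^2=O(pN^{3/4}).$$

Apply one more common uniform row permutation to all these tables. This preserves everything above and makes the pairs $(X_i^\circ,W_i^\circ)$ exchangeable given $\tilde K$. Divide by $\sigma$ and use Lemma 1 with $d=Np$ and $\tau=N^{-1/8}$. Since extra noise only reduces information,
$$I(\tilde K;\tilde{\mathbf Y})\le I(\tilde K;\mathbf W^\circ+\sigma\mathbf Z)+O(pN^{7/8}).$$
Lemma 4 and (10) give $\log(1/\alpha)\le N\Psi(N)+o(Np)$. ∎

### A.5 Proof of Corollary 1

For the upper bound, treat the pair consisting of $K$ and the user index as a new key. Flag a table when the decoded index equals the true one. This scheme has level $1/M$ and power at least $1-\beta$, so Theorem 1 applies.

For the lower bound, give the users independent keys for a scheme with level $\alpha=e^{-N(\Psi(N)-\varepsilon p)}$ and power at least $1-\beta/2$. A table marked for one user is independent of all other keys. By a union bound, $\lfloor\beta/(2\alpha)\rfloor$ users can be identified with error at most $\beta$. ∎

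### A.6 Proof of Theorem 2

Work in the eigenbasis of $\Sigma$, and write
$$I^*(a,b)=\tfrac12\log\Big(1+\frac{a^2}{b^2+\sigma^2}\Big),\qquad r^*(c,d)=\tfrac12\log\Big(1+\frac{c^2}{d^2}\Big).$$
The function $I^*$ is $1/\sigma$-Lipschitz, and the supremum in (1) is $O(p)$.

**Lemma 5 (Gaussian test channels suffice).** *Let $X,W$ be square-integrable vectors in $\mathbb R^k$, let $h(X\mid U)$ be finite, and let $Y=W+\sigma Z$. Put $\lambda=\mathbb E|X|^2/k$, $s=\mathbb E|W|^2/k$ and*
$$I=\tfrac12\log\big(2\pi e(s+\sigma^2)\big)-\frac{h(Y\mid U)}k,\qquad r=\tfrac12\log(2\pi e\lambda)-\frac{h(X\mid U)}k .$$
*There are $a,b,c,d$ with $d\neq0$, $c^2+d^2=\lambda$ and $(a-c)^2+(b-d)^2=\mathbb E|W-X|^2/k$ such that $I^*\ge I$ and $I^*-r^*\ge I-r$.*

*Proof.* Put $v_1=(\mathbb E\langle X,W\rangle/k)^2/\lambda$ and $v_0=s-v_1\ge0$. For $0<t\le\sigma^2$ let $Y_t=W+\sqrt tZ$. The best scalar multiple of $Y_t$ estimates $X$ with mean squared error $\lambda(v_0+t)/(s+t)$ per coordinate. Hence
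$$h(X\mid U)=h(X\mid U,Y_t)+I(X;Y_t\mid U)\le\frac k2\log\frac{\lambda(v_0+t)}{t(s+t)}+h(Y_t\mid U).$$
The conditional entropy power inequality gives $e^{2h(Y|U)/k}\ge e^{2h(Y_t|U)/k}+2\pi e(\sigma^2-t)$. Together these yield
$$(s+\sigma^2)e^{-2I}\ge\sigma^2-t+e^{-2r}\,\frac{t(s+t)}{v_0+t},\qquad0<t\le\sigma^2.\tag{11}$$

Now take a centered scalar Gaussian pair $(X^*,W^*)$ with the same per-coordinate second moments as $(X,W)$. Write $W^*=W_0+W_1$, where $W_1$ is a multiple of $X^*$ with variance $v_1$, and $W_0$ is independent of $X^*$ with variance $v_0$.

Suppose $v_0>0$. For $t\in[0,\sigma^2]$, take Costa's auxiliary variable for noise variance $t$:
$$U_t=W_0+\frac{v_0}{v_0+t}W_1 .$$
Expand $W^*$ and $X^*$ in an orthonormal basis of their span whose first element is proportional to $U_t$. The coefficients $(a,b)$ and $(c,d)$ satisfy the two moment constraints. Call the resulting values $I^*(t)$ and $r^*(t)$. Direct calculation gives
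$$e^{2r^*(t)}=1+\frac{v_0v_1}{(v_0+t)^2},\qquad b^2=\frac{t^2v_1}{(v_0+t)^2}e^{-2r^*(t)},\qquad e^{2r^*(t)}(b^2+t)=\frac{t(s+t)}{v_0+t}.$$
Since $(s+\sigma^2)e^{-2I^*(t)}=b^2+\sigma^2$, the pair $(I^*(t),r^*(t))$ satisfies (11) with equality at $t$. There are three cases.

- If $r\ge r^*(0)$, take $t=0$. Then $I^*(0)=\frac12\log(1+s/\sigma^2)\ge I$.
- If $r^*(\sigma^2)\le r<r^*(0)$, take $t$ with $r^*(t)=r$. Then (11) gives $I^*(t)\ge I$.
- If $r<r^*(\sigma^2)$, take $t=\sigma^2$. Then (11) gives $I^*(t)-r^*(t)\ge I-r$, and hence $I^*(t)\ge I$.

In each case both conclusions hold.

If $v_0=0$, choose $(c,d)$ with $r^*=r$, and let $(a,b)$ be the multiple of $(c,d)$ that represents $W^*$. Then $b^2=se^{-2r}$, and letting $t\downarrow0$ in (11) gives $I^*\ge I$. ∎

*Proof of Theorem 2.*

**Upper bound.** Take any test channel, and let $\bar\imath=\mathbb E[\imath_Y\mid X,U,W]$. Both $\nabla\log f_U(Y)$ and $\nabla\log f(Y)$ are conditional expectations of $-Z/\sigma$. So the Poincaré inequality gives $\mathbb E(\imath_Y-\bar\imath)^2\le4p$.

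Let $E=\{\bar\imath>\max\{\imath_X,\log N\}\}$, an event that does not involve $Z$. The value of the test channel is at most
$$\mathbb E\big[\mathbb 1_E(\imath_Y-\max\{\imath_X,\log N\})\big]+2\sqrt p .$$
If $\Pr(E)\le1/p$, this is $O(\sqrt p)$ by (3), and we are done.

Otherwise condition on $E$, and take all expectations and entropies below under the conditional law. This law has relative entropy at most $\log p$ from the original one, and $Z$ is still independent Gaussian noise. Put
$$\bar I=I(U;Y),\qquad\bar r=\mathbb E\,\mathrm{KL}(P_{X|U}\|\mathcal N(0,\Sigma)).$$
By the chain rule for relative entropy, the original information densities satisfy $\mathbb E\imath_Y\le\bar I+\log p$ and $\mathbb E\imath_X\ge\bar r-\log p$. The value is therefore at most
$$\big[\min\{\bar I-\bar r,\ \bar I-\log N\}\big]_++o(p).\tag{12}$$

Split each vector into its components in the eigenspaces of $\Sigma$. Index these by $l$, with dimension $k_l$ and eigenvalue $\lambda_{(l)}$. Put $U_l=(U,Y^{<l},X^{>l})$. Let $\lambda_l',I_l,r_l$ be the quantities $\lambda,I,r$ of Lemma 5 for $(X^l,W^l,U_l)$.

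We have $h(Y\mid U)\ge\sum_lh(Y^l\mid U_l)$. Telescoping the entropies $h(Y^{\le l},X^{>l}\mid U)$ also gives
$$h(Y\mid U)-h(X\mid U)=\sum_l\big[h(Y^l\mid U_l)-h(X^l\mid U_l)\big].$$
Further, $\bar r\ge\sum_l\frac{k_l}2\log(2\pi e\lambda_l')-h(X\mid U)$. Bounding $h(Y)$ by Gaussian entropies, we obtain
$$\bar I\le\sum_lk_lI_l,\qquad\bar I-\bar r\le\sum_lk_l(I_l-r_l).$$
By Lemma 5, the bracket in (12) is at most the objective in (1), evaluated at parameters that are constant on eigenspaces. They satisfy the distortion constraint, but have $c^2+d^2=\lambda_l'$ in place of $\lambda_{(l)}$.

Talagrand's inequality for $\mathcal N(0,\Sigma)$ gives
$$\sum_lk_l\big(\sqrt{\lambda_l'}-\sqrt{\lambda_{(l)}}\big)^2\le2\lambda_{\max}\log p .$$
Rescale each $(c,d)$ to the correct length. This preserves $r^*$ and raises the square root of the total distortion by $O(\sqrt{\log p})$. Move the pairs $(a,b)$ toward $(c,d)$ to restore the constraint. By the Lipschitz bound, this costs $O(\sqrt{p\log p})$. The upper bound follows, with equal parameters for equal eigenvalues.

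**Lower bound.** Take feasible parameters in (1), and put $D_j=(a_j-c_j)^2+(b_j-d_j)^2$. Replace $(a_j,b_j)$ by $(c_j,d_j)$ whenever $D_j>\sqrt p$. Then shrink every remaining displacement by the factor $1-p^{-1/8}$. By the Lipschitz bound, these changes cost $O(p^{3/4})$ and $O(p^{7/8})$ respectively.

Let $X_j=c_jU_j+d_jU_j'$ and $W_j^\circ=a_jU_j+b_jU_j'$. The variable $|W^\circ-X|^2$ has mean at most $pD-Dp^{7/8}$ and variance at most $2Dp^{3/2}$. So $(X,W^\circ)$ is admissible with probability $1-o(1)$. Let $W=W^\circ$ on that event, and $W=X$ otherwise. This defines a test channel.

Let $f^\circ_u$, $f^\circ$ and $\imath_Y^\circ$ refer to $Y^\circ=W^\circ+\sigma Z$. By Markov's inequality, each of the bounds
$$f(Y^\circ)\le p\,f^\circ(Y^\circ),\qquad f^\circ_U(Y)\le p\,f_U(Y)$$
holds with probability at least $1-1/p$. Hence $\imath_Y\ge\imath_Y^\circ-2\log p$ with probability $1-o(1)$.

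The variables $\imath_Y^\circ$ and $\imath_X$ have means $\sum_jI^*(a_j,b_j)$ and $\sum_jr^*(c_j,d_j)$. Each has variance at most $p$, because the information density of a scalar Gaussian pair has variance equal to its squared correlation. So the value of this test channel is at least the objective in (1) minus $o(p)$. ∎

### A.7 Proof of Corollary 2

The limit follows from Theorems 1 and 2, since there is only one eigenvalue. The maximum is attained because $I^*$ is bounded on the feasible set and $r^*=\log(1/|d|)\to\infty$ as $d\to0$.

Apply (11) to the scalar Gaussian test channel defined by feasible parameters, for which $I=I^*$ and $r=r^*$. At $t=\sigma^2$ it gives
$$I^*-r^*\le\tfrac12\log(1+v_0/\sigma^2).$$
The distortion is $v_0+\mathbb E(W_1-X^*)^2\le D$. Hence $\mathsf C(\rho)\le\frac12\log(1+D/\sigma^2)$.

The choice $v_0=D$, $W_1=X^*$ and $U=U_{\sigma^2}$ has $I^*-r^*=\frac12\log(1+D/\sigma^2)$ and $r^*=\rho_*$. So equality holds for $\rho\le\rho_*$.

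Conversely, suppose $\mathsf C(\rho)=\frac12\log(1+D/\sigma^2)$. A maximizer must have $v_0=D$, $v_1=1$ and $r^*\ge\rho$, and it must satisfy (11) with equality at $t=\sigma^2$. The right side of (11) is then maximized at that endpoint, so its derivative there is nonnegative:
$$-1+e^{-2r^*}\Big(1+\frac D{(D+\sigma^2)^2}\Big)\ge0 .$$
Thus $\rho\le r^*\le\rho_*$. ∎
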